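# Certified Global Minimization for $\ell_0$-Regularized Least Squares with Box Constraint on Gaussian Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of minimizing $\ell_0$-regularized least squares over the box $[-M,M]^n$ with a proof of global optimality. The data are $m\ge Cs\log n$ noise-free Gaussian measurements of an arbitrary $s$-sparse signal in the box. Its nonzero magnitudes are $a_1\le\dots\le a_s$, and the penalty satisfies $\lambda\le a_1^2/32$. Put
$$\Delta=\max_{1\le j\le s}\min\Big\{\frac{j^2}{m},\ \Big(\frac{M^2-a_j^2+\lambda}{a_j^2}\Big)^2\frac{j^3}{m^2}\Big\}.$$
We give a checkable condition under which a $\tau$-stationary point is the unique global minimizer. The resulting algorithm never returns a wrong point, and with high probability it succeeds in time $n^{O(1+\Delta\log^6n)}$. When $n\ge s^2+s$ and $m\ge Cs\log^2n$, we prove that the least degree of a polynomial certificate of optimality is $1+\Delta$ up to logarithmic factors, for every signal. In this sense a wide box needs about $s^2$ measurements, fixed $M$ and $\lambda$ need about $s^{3/2}$, and a tight box with small $\lambda$ needs about $s$. For fixed $M,\lambda$ and $s^2+s\le n\le s^{O(1)}$, no polynomial-time algorithm improves the exponent $3/2$, assuming the hypergraph planted clique conjecture.

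## 1 Introduction

Sparse models are a basic tool in compressed sensing [1, 2] and variable selection [3]. We consider the box-constrained problem
$$\min_{x}\ \phi(x):=f(x)+\lambda\|x\|_0\quad\text{s.t.}\quad x\in\Omega:=[-M,M]^n,\tag{1.1}$$
where $f(x)=\frac12\|Ax-b\|^2$, $A\in\mathbb R^{m\times n}$ and $\lambda,M>0$.

Without the box, stationary points can be computed by iterative hard thresholding [4] or by Newton's method [5]. Global minimization is hard in the worst case [6, 7]. For Gaussian $A$, an $s$-sparse signal can be found from $O(s\log n)$ measurements, but proving that no sparser solution exists is a different task. The coherence bound [8] does it with about $s^2$ measurements. The same quadratic barrier appears for verifiable null space conditions [9] and for certifying restricted isometry [10, 11]. Ding, Kunisky, Wein and Bandeira [12] showed that the latter can be done in time $n^{\tilde O(s^2/m)}$, with a matching lower bound for low-degree polynomials. A Boolean relaxation can be exact with far fewer measurements when a ridge term is added [13], but this changes the problem.

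With the box, Lu [14] analyzed proximal hard thresholding, and Ye and Li [15] developed a locally quadratically convergent subspace Newton's method. They show that a $\tau$-stationary point is a global minimizer if $f$ is $\ell$-strongly convex and $\tau>1/\ell$. This condition cannot hold when $m<n$. Mixed-integer solvers [3, 16] do certify global optimality, and in practice their speed depends strongly on the bound $M$.

This raises the question of when (1.1) can be solved efficiently with a proof of global optimality, and how much the box helps. We call an algorithm *certifying* if, on every input, it either returns a global minimizer or reports failure. In a *Gaussian instance*, $A$ has independent $N(0,1/m)$ entries and $b=Ax^*$. Here $x^*\in\Omega$ is any fixed vector with $s\ge1$ nonzero entries, of magnitudes $a_1\le\dots\le a_s$. For Gaussian instances we always assume $n\ge2$ and
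$$\lambda\le a_1^2/32,\qquad C_0\,s\log n\le m\le n,\tag{1.2}$$
where $C_0$ is a large absolute constant. Define
$$w_j:=\frac{M^2-a_j^2+\lambda}{a_j^2},\qquad \Delta:=\max_{j\le s}\min\Big\{\frac{j^2}m,\frac{w_j^2j^3}{m^2}\Big\},\qquad m_\star:=\max_{j\le s}\min\{j^2,w_jj^{3/2}\}.\tag{1.3}$$
Then $\Delta\le m_\star/m$ when $m\ge m_\star$, and $\Delta\ge m_\star/m$ when $m\le m_\star$.

The paper makes three contributions.

Firstly, we give a test for global optimality of a $\tau$-stationary point that does not need strong convexity (Theorem 1). It yields a certifying algorithm that solves Gaussian instances in time $n^{O(1+\Delta\log^6n)}$ with high probability (Theorem 3). This time is polynomial once $m\ge m_\star\log^6n$.

Secondly, for $n\ge s^2+s$ and $m\ge C_0s\log^2n$, we show that the least degree of a polynomial certificate is $1+\Delta$ up to logarithmic factors (Theorem 4). This uses no conjecture, and it holds for every signal, box and penalty allowed by (1.2). Some values of the threshold $m_\star$ are as follows.

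| Signal and box | Order of $m_\star$ |
|---|---|
| Wide box, $M\ge2s^{1/4}a_s$ | $s^2$ |
| $M$ and $\lambda$ fixed, any signal | $s^{3/2}$ |
| All magnitudes equal to $1$ | $\min\{s^2,(M^2-1+\lambda)s^{3/2}\}$ |
| $t\ge1$ magnitudes equal to $M/2$, the rest equal to $M$, $\lambda\le M^2s^{-3/2}$ | $t^{3/2}$ |

In particular, a box can break the quadratic barrier even if no bound is active at the solution.

Thirdly, for fixed $M,\lambda$ and $s^2+s\le n\le s^{O(1)}$, we show that no polynomial-time certifying algorithm works with $m\le s^{3/2-\epsilon}$, assuming the hypergraph planted clique conjecture (Theorem 5). In the other regimes, our matching lower bound concerns polynomial certificates only.

Section 2 develops the test and Section 3 states the algorithm. Section 4 bounds its running time. Section 5 proves the lower bounds, and Section 6 concludes.

**Notations.** For $S\subseteq\{1,\dots,n\}$, $\overline S$ is its complement, $\mathbf 1_S$ its indicator vector, and $A_S$ the corresponding column submatrix, with pseudoinverse $A_S^+$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\xi\|_{L^q}=(\mathbb E|\xi|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Time counts arithmetic operations, square roots, comparisons and random draws on real numbers.

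## 2 $\tau$-stationary point and its global optimality

This section is deterministic, and $A$ and $b$ are arbitrary.

### 2.1 Formulation of the test

**Definition 1** ([5, 15]). For $\tau>0$, a point $\bar x$ is $\tau$-stationary if it minimizes $\frac12\|y-\bar x+\tau\nabla f(\bar x)\|^2+\tau\lambda\|y\|_0$ over $y\in\Omega$.

Let $\bar x$ be such a point, with support $S$ and $s=|S|$. The problem in Definition 1 is separable, and its penalty is constant near a nonzero coordinate. Hence
$$\langle\nabla_Sf(\bar x),x_S-\bar x_S\rangle\ge0\quad\text{for all }x\in\Omega.\tag{2.1}$$
In this section $a_j$ and $w_j$ are computed from $\bar x$. We require
$$1\le s\le m/2,\qquad A_S^\top A_S\succeq\tfrac12I,\qquad\lambda\le a_1^2/32,\qquad M\|\nabla_{\overline S}f(\bar x)\|_\infty\le\lambda/2.\tag{2.2}$$

Rank the indices in $S$ by increasing magnitude, and let $\mathcal T=\{1,2,4,\dots\}\cap[1,s]$. For $t\in\mathcal T$, the class $R_t$ consists of the indices of ranks $t,\dots,\min\{2t-1,s\}$. It has at most $t$ elements, all of magnitude at least $a_t$. Put $\Lambda_t:=\min\{8|\mathcal T|,32\sqrt{s/t}\}$, so that
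$$\sum_{t\in\mathcal T}\frac2{\Lambda_t}\le\frac14+\frac{2+\sqrt2}{16}<\frac12.\tag{2.3}$$

Let $B_t$ consist of the rows of $A_S^+$ indexed by $R_t$, and let $\sigma_t=\operatorname{sign}(\bar x_{R_t})$. Define
$$P:=I-A_SA_S^+,\qquad Z:=PA_{\overline S},\qquad W_t:=B_tA_{\overline S},\qquad\mu_t:=\|W_t^\top\sigma_t\|_\infty,$$
$$\alpha_t:=\frac{\|B_t\|_F^2}{m-s},\qquad E_0:=Z^\top Z-\frac{m-s}mI,\qquad E_t:=W_t^\top W_t-\alpha_tZ^\top Z.$$
These matrices come from the subspace Newton system. The matrix $W_t$ is a block of rows of $(\nabla^2_{S,S}f)^{-1}\nabla^2_{S,\overline S}f$, and $Z^\top Z$ is the Schur complement of the Hessian. For Gaussian $A$, the diagonal of $W_t^\top W_t$ is of order $|R_t|/m$, while all entries of $E_t$ are $\tilde O(\sqrt t/m)$. This cancellation produces the exponent $3/2$. It resembles the centering of a sample covariance matrix in sparse principal component analysis [17].

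For a symmetric matrix $E$, write $\|E\|_{(\rho)}:=\max_{|I|\le2\rho}\|E_{I,I}\|$. For integers $r,K\ge1$, set
$$\nu_r(E,K):=\lceil K/\rho\rceil\,\|E\|_{(\rho)}\quad\text{with }\rho=\min\{r,K\},$$
and set $\nu_r(E,0):=0$. The next bound is the block argument used for restricted isometry in [10].

**Lemma 2.1.** *If $\|z\|_0\le K$, then $|z^\top Ez|\le\nu_r(E,K)\|z\|^2$.*

*Proof.* For $K\ge1$, split $z$ into $\lceil K/\rho\rceil$ vectors $z^i$ with disjoint supports of size at most $\rho$. Then $|z^\top Ez|\le\|E\|_{(\rho)}(\sum_i\|z^i\|)^2$. Now apply the Cauchy–Schwarz inequality. ∎

**Definition 2.** Fix a level $r\ge1$. For $t\in\mathcal T$, put
$$N_t:=\begin{cases}t\min\{1,16w_t\},&\text{if }M\Lambda_t\mu_t\le a_t/4,\\ t,&\text{otherwise,}\end{cases}\qquad K_t:=\lfloor\Lambda_tN_t\rfloor,$$
$$M_t^2:=\begin{cases}4\lambda,&\text{if }\nu_r(E_0,K_t)\le1/4,\\ M^2,&\text{otherwise.}\end{cases}$$
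The point $\bar x$ *passes the test at level $r$* if (2.2) holds and
$$\Lambda_t\big(\alpha_t\lambda+M_t^2\,\nu_r(E_t,K_t)\big)\le a_t^2/5\quad\text{for all }t\in\mathcal T.\tag{2.4}$$

An inequality $\|E_{I,I}\|\le\theta$ amounts to two semidefiniteness checks. Thus the test takes time $n^{2r+O(1)}$.

### 2.2 Relation to global minimizer

**Theorem 1.** *A $\tau$-stationary point that passes the test at some level is the unique global minimizer of (1.1).*

*Proof.* Suppose that $x\in\Omega$, $x\ne\bar x$ and $\phi(x)\le\phi(\bar x)$. Put $h=x-\bar x$, $z=x_{\overline S}$ and $k=\|z\|_0$. Let $d$ and $d_t$ be the numbers of zero entries of $x$ in $S$ and in $R_t$. By (2.1) and (2.2),
$$0\ge\langle\nabla f(\bar x),h\rangle+\tfrac12\|Ah\|^2+\lambda(k-d)\ge\tfrac12\|Ah\|^2+\lambda(k/2-d).$$
Hence $k\le2d$ and $\|Ah\|^2\le2\lambda d$. If $d=0$, then $z=0$ and $A_Sh_S=0$, which forces $h=0$. So $d\ge1$.

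Let $e=A_S^+Ah$. Since $Zz=PAh$, we have
$$e_{R_t}=h_{R_t}+W_tz,\qquad\|e\|^2\le4\lambda d,\qquad\|Zz\|^2\le2\lambda d.\tag{2.5}$$
The classes with $\|e_{R_t}\|^2>8\lambda d_t$ contribute at most $d/2$ to the sum $\sum_td_t=d$. By (2.3), those with $\Lambda_td_t<2d$ contribute less than $d/2$. Therefore some $t$ satisfies
$$\|e_{R_t}\|^2\le8\lambda d_t,\qquad k\le2d\le\Lambda_td_t.\tag{2.6}$$
Fix this $t$, and note that $d_t\ge1$.

We first show that $d_t\le N_t$. Clearly $d_t\le t$, so we may suppose that $M\Lambda_t\mu_t\le a_t/4$. Each term of $\sigma_t^\top h_{R_t}$ is at most $M-a_t$, and $d_t$ of the terms are at most $-a_t$. Thus (2.5) and (2.6) give
$$a_td_t-t(M-a_t)\le-\sigma_t^\top h_{R_t}\le\sqrt{8\lambda td_t}+\mu_tMk\le\Big(\frac{a_td_t}4+\frac{8\lambda t}{a_t}\Big)+\frac{a_td_t}4.$$
It follows that $d_t\le2t\,(a_t(M-a_t)+8\lambda)/a_t^2\le16w_tt$. So $d_t\le N_t$, and consequently $k\le K_t$.

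Next we show that $\|z\|^2\le M_t^2\Lambda_td_t$. The box gives $\|z\|^2\le M^2k\le M^2\Lambda_td_t$. If $\nu_r(E_0,K_t)\le1/4$, then Lemma 2.1 and $s\le m/2$ give $\|Zz\|^2\ge\|z\|^2/4$. In that case $\|z\|^2\le8\lambda d\le4\lambda\Lambda_td_t$.

Lemma 2.1 and (2.4)–(2.6) now yield
$$\|W_tz\|^2=\alpha_t\|Zz\|^2+z^\top E_tz\le\big(\alpha_t\lambda+M_t^2\nu_r(E_t,K_t)\big)\Lambda_td_t\le a_t^2d_t/5.$$
On the other hand, $8\lambda\le a_t^2/4$ implies
$$\|W_tz\|\ge\|h_{R_t}\|-\|e_{R_t}\|\ge a_t\sqrt{d_t}-\sqrt{8\lambda d_t}\ge a_t\sqrt{d_t}/2.$$
These two bounds contradict each other. ∎

## 3 Certified subspace Newton's method

The test applies to any $\tau$-stationary point, however it was found. We generate the candidate by hard thresholding pursuit, a subspace Newton iteration for which finite recovery is known.

**Algorithm 1** (Certified subspace Newton's method).

**S0.** Input $A,b,\lambda,M$.

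**S1.** For $s'=1,\dots,\lfloor m/2\rfloor$, start from $x=0$ and repeat the following step $m$ times. Let $T$ index the $s'$ largest entries of $|x-\nabla f(x)|$, and set $x_T=A_T^+b$ and $x_{\overline T}=0$. As soon as $Ax=b$, set $\bar x=x$ and go to **S2**. If this never happens, report failure.

**S2.** If $\bar x\notin\Omega$ or (2.2) is violated, report failure.

**S3.** For $r=1,\dots,32\|\bar x\|_0$, return $\bar x$ if it passes the test at level $r$. If no level succeeds, report failure.

A point that reaches **S3** has zero gradient and $a_1^2\ge32\lambda$, so it is $1$-stationary. By Theorem 1, the algorithm is certifying.

Recall that $\delta_k(A)$ is the least $\delta$ such that $|\|Ax\|^2-\|x\|^2|\le\delta\|x\|^2$ for all $k$-sparse $x$. We use two known results.

**Proposition 2** ([18]; [19, Chapter 9]). *There is an absolute constant $\delta_0\in(0,1)$ with the following properties.*

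*(i) If $\delta_{3s}(A)\le\delta_0$ and $b=Ax^*$ with $\|x^*\|_0=s$, then the iteration in **S1** with $s'=s$ reaches $x^*$ within $Cs$ steps.*

*(ii) Under (1.2), a Gaussian matrix satisfies $\delta_{3s}(A)\le\delta_0$ with probability at least $1-1/n$.*

Under the hypothesis of (i), $x^*$ is the only solution of $Ax=b$ with at most $s$ nonzero entries. So on a Gaussian instance, **S1** produces $x^*$ in polynomial time with probability at least $1-1/n$.

## 4 Complexity analysis

We now consider a Gaussian instance and take $\bar x=x^*$. By (1.2), we may regard $m$ and $n$ as large. We use the following standard facts [19, 20].

- **(F1)** For $g\sim N(0,I)$, symmetric $Q$ and $q\ge1$, we have $\|g^\top Qg-\operatorname{tr}Q\|_{L^q}\le C(\sqrt q\|Q\|_F+q\|Q\|)$.
- **(F2)** An $m\times k$ matrix with independent $N(0,1/m)$ entries has norm at most $1+\sqrt{k/m}+u$ with probability at least $1-e^{-mu^2/2}$. For $k\le m$, its least singular value is at least $1-\sqrt{k/m}-u$ with the same probability bound.
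- **(F3)** The unit sphere of $\mathbb R^k$ contains a set of at most $9^k$ points $y$ such that $\|E\|\le2\max_y|y^\top Ey|$ for every symmetric $E$.

For a large constant $C_2$, put
$$r_\star:=\min\{32s,\lceil C_2\Delta\log^6n\rceil\},\qquad q_\rho:=2\lceil2\rho\log n\rceil.$$
By (F3), for each $\rho\le r_\star$ there is a fixed set $\mathcal N_\rho$ of at most $(9n)^{2\rho}$ unit vectors with $\|E\|_{(\rho)}\le2\max_{y\in\mathcal N_\rho}|y^\top Ey|$. Let $\mathcal F_\rho$ consist of the random variables
$$\frac{m\,y^\top E_0y}{C_1(\sqrt{m\rho\log n}+\rho\log n)},\qquad\frac{m\,y^\top E_ty}{C_1(\sqrt{t\rho\log n}+\rho\log n)},\qquad\frac{\sqrt m\,(W_t^\top\sigma_t)_j}{C_1\sqrt{t\log n}},$$
where $y\in\mathcal N_\rho$, $t\in\mathcal T$ and $j\in\overline S$. Then $|\mathcal F_\rho|\le n^{6\rho}$. We call $A$ *regular* if
$$\|A_S^\top A_S-I\|\le1/2\tag{4.1}$$
and $|\xi|\le1$ for all $\xi\in\mathcal F_\rho$ and $\rho\le r_\star$. The constants are chosen in the order $C_1,C_2,C_0$.

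**Lemma 4.1.** *Conditionally on any $A_S$ satisfying (4.1), every $\xi\in\mathcal F_\rho$ has $\|\xi\|_{L^{2q_\rho}}\le1/100$. The matrix $A$ is regular with probability at least $1-1/n$.*

*Proof.* Put $Q_0=P$ and $Q_t=B_t^\top B_t-\alpha_tP$. These matrices depend only on $A_S$, and $\operatorname{tr}Q_t=0$ for $t\in\mathcal T$. Hence
$$E_t=A_{\overline S}^\top Q_tA_{\overline S}-\frac{\operatorname{tr}Q_t}mI\qquad(t\in\mathcal T\cup\{0\}).$$
We have $\|Q_0\|\le1$ and $\|Q_0\|_F^2\le m$. Under (4.1), $\|B_t\|^2\le2$ and $\alpha_t\le4t/m$. Since $B_tP=0$, it follows that $\|Q_t\|\le2$ and $\|Q_t\|_F^2\le8t$.

For a fixed unit vector $y$, the vector $\sqrt mA_{\overline S}y$ is standard Gaussian. So (F1) bounds the first two kinds of variables when $C_1$ is large. For the third kind, $(W_t^\top\sigma_t)_j$ is a centered Gaussian with variance at most $2t/m$.

By (F2), (4.1) fails with probability at most $2e^{-cm}$. By Markov's inequality, $A$ fails to be regular with probability at most $2e^{-cm}+\sum_\rho n^{6\rho}100^{-2q_\rho}\le1/n$. ∎

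**Lemma 4.2.** *If $A$ is regular, then $x^*$ passes the test at level $r=r_\star$.*

*Proof.* Condition (2.2) follows from (1.2), (4.1) and $\nabla f(x^*)=0$. Put $\eta=s\log n/m\le1/C_0$, and fix $t\in\mathcal T$. We will use
$$8\le\Lambda_t\le C\log n,\qquad\Lambda_t^2t\le1024s,\qquad K_t\le\Lambda_tN_t\le\Lambda_tt\le32s.$$
If $K_t\ge1$ and $\rho=\min\{r,K_t\}$, then $\lceil K_t/\rho\rceil\le2K_t/\rho$ and $\rho^{-1/2}\le r^{-1/2}+K_t^{-1/2}$. Regularity therefore gives
$$\Lambda_t\mu_t\le C\sqrt\eta,\qquad\nu_r(E_0,K_t)\le C\Big(\Lambda_tt\sqrt{\frac{\log n}{mr}}+\sqrt\eta\Big),\tag{4.2}$$
$$X_t:=\frac{\Lambda_tM_t^2\nu_r(E_t,K_t)}{a_t^2}\le C\,\frac{M_t^2}{a_t^2}\,\frac{\Lambda_t^2}m\Big(N_t\sqrt{\frac{t\log n}r}+t\log n\Big).\tag{4.3}$$
These bounds also hold when $K_t=0$. Since $\Lambda_t\alpha_t\lambda/a_t^2\le4s/m\le1/10$, it suffices to prove $X_t\le1/10$. Let $C_3\ge1$ be a large constant, chosen after $C_1$ and before $C_2$.

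**Case 1:** $r\ge C_3\Lambda_t^2t^2\log n/m$. By (4.2), $\nu_r(E_0,K_t)\le1/4$, so $M_t^2=4\lambda\le a_t^2$. Then (4.3) gives
$$X_t\le C\big(\Lambda_t\sqrt{t/m}+\eta\big)\le C\sqrt\eta\le1/10.$$

**Case 2:** $r<C_3\Lambda_t^2t^2\log n/m$. Then $r<1024C_3\eta t\le t$. In particular $r<32s$, so $r\ge C_2\Delta\log^6n$. For large $C_2$, the case assumption forces $\Delta<t^2/m$. Hence $\Delta\ge w_t^2t^3/m^2$ by (1.3). Since $r\le t$, we obtain
$$\frac{w_tt\log^3n}m\le\frac{w_tt^{3/2}\log^3n}{m\sqrt r}\le C_2^{-1/2}.\tag{4.4}$$

We have $M_t^2/a_t^2\le M^2/a_t^2\le1+w_t$. We claim that $(1+w_t)N_t\le32w_tt$. This is clear if $w_t\ge1$. If $w_t<1$, then $M\le\sqrt2a_t$, so (4.2) gives $M\Lambda_t\mu_t\le a_t/4$ and $N_t\le16w_tt$.

Substituting these bounds into (4.3) and using (4.4), we get $X_t\le C(C_2^{-1/2}+\eta)\le1/10$. ∎

**Theorem 3** (Running time). *On a Gaussian instance satisfying (1.2), with probability at least $1-2/n$, the signal $x^*$ is the unique global minimizer of (1.1), and Algorithm 1 returns it in time $n^{O(1+\Delta\log^6n)}$. This time is polynomial if $m\ge m_\star\log^6n$.*

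*Proof.* By Proposition 2 and Lemmas 4.1 and 4.2, with the stated probability **S1** produces $x^*$ and **S3** stops by level $r_\star$. The total time is $n^{2r_\star+O(1)}$, and optimality follows from Theorem 1. If $m\ge m_\star\log^6n$, then $\Delta\log^6n\le1$. ∎

## 5 Lower bounds

Both lower bounds follow the strategy of [12, 21]. We alter the law of $A$ so that $x^*$ is no longer optimal, and show that the change is hard to detect. The difficulty here is that the support $S$ is easy to find, so the alteration must stay hidden from an observer who knows $x^*$. We leave $A_S$ unchanged and use a few other columns to replace a hidden part of $S$.

### 5.1 Polynomial certificates

The following notion is a variant of low-degree refutation [22].

**Definition 3.** Fix $x^*,M,\lambda$. A *polynomial certificate* is a nonnegative polynomial $p$ in the entries of $A$ such that:

1. $p(A)\ge1$ whenever $x^*$ is not the unique global minimizer of (1.1) with $b=Ax^*$;
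2. $\mathbb E\,p(A)^2\le1/2$ for Gaussian $A$.

Thus $p(A)<1$ proves optimality, and it occurs with probability at least $1/2$.

**Lemma 5.1.** *Assume (1.2), $n\ge s^2+s$ and $\Delta\ge C$. There is a law on $m\times n$ matrices, with expectation $\mathbb E_1$, such that:*

*(i) with probability at least $1-e^{-m/2}$, $x^*$ is not a global minimizer of (1.1) with $b=Ax^*$;*

*(ii) every polynomial $p$ of degree at most $c\Delta$ satisfies $|\mathbb E_1p-\mathbb Ep|\le\frac1{10}\sqrt{\operatorname{Var}p}$, where $\mathbb E$ and $\operatorname{Var}$ refer to Gaussian $A$.*

*Proof.* Let $j=t$ attain the maximum defining $\Delta$, and write $a=a_t$ and $w=w_t$. Let $R$ index the $t$ smallest nonzero magnitudes of $x^*$. Put
$$\gamma=\max\Big\{\frac{M-a}M,\frac\lambda{a^2}\Big\},\qquad d=\lfloor\gamma t/40\rfloor,\qquad\beta=d/t,\qquad k=\lfloor d/2\rfloor.$$
If $M\ge2a$, then $\gamma\ge1/2$. Otherwise $w\le7\gamma$. Hence $\min\{1,w\}/7\le\gamma\le1$. Since $t\le m$, we get $(\gamma t)^2\ge m\Delta/49$. For large $\Delta$ this gives $d\ge\gamma t/80$ and $k\ge d/3\ge1$. Using also $M^2/a^2\ge\max\{1,w\}$, we obtain
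$$d^2\ge cm\Delta,\qquad\frac{M^2d\sqrt t}{a^2}\ge cwt^{3/2}\ge cm\sqrt\Delta.\tag{5.1}$$

Independently choose a uniform $d$-subset $\mathcal D\subseteq R$ and a uniform $k$-subset $J\subseteq\overline S$. Let $z\in\mathbb R^n$ be supported on $J$, with independent entries uniform on $[M/2,M]$. Let $v\in\mathbb R^n$ be supported on $R$, with
$$v_i=x_i^*\,\frac{\beta-\mathbf 1_{\mathcal D}(i)}{1-\beta}.$$
For an independent matrix $G$ with independent $N(0,1/m)$ entries, set
$$A=G-G(v+z)z^\top/\|z\|^2.$$
Then $A_S=G_S$ and $A(v+z)=0$.

(i) Suppose first that $\gamma=(M-a)/M$. Then $a/(1-\beta)\le M$, so $x=x^*+v+z$ lies in $\Omega$. It satisfies $Ax=b$ and $\|x\|_0=s-d+k<s$.

Suppose next that $\gamma=\lambda/a^2$. Let $x$ be $x^*+z$ with the entries in $\mathcal D$ set to zero. Then $x\in\Omega$ and $Ax-b=-A_{R\setminus\mathcal D}v_{R\setminus\mathcal D}$. Moreover $\|v_{R\setminus\mathcal D}\|^2\le2a^2\beta d\le\lambda d/20$. By (F2), $\|A_S\|\le3$ with probability at least $1-e^{-m/2}$. On this event,
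$$\phi(x)-\phi(x^*)\le\tfrac9{40}\lambda d-\tfrac12\lambda d<0.$$

(ii) Write $\hat z=z/\|z\|$ and $\hat v=v/\|z\|$. Given $(v,z)$, the rows of $\sqrt mA$ are independent centered Gaussian vectors with covariance $I+\Psi$, where
$$\Psi=-\hat v\hat z^\top-\hat z\hat v^\top+\vartheta\hat z\hat z^\top,\qquad\vartheta=\|\hat v\|^2-1.$$
Since $\|v\|^2\le2a^2d$ and $\|z\|^2\ge M^2d/12$, we have $|\vartheta|\le24$.

Let $H_\alpha$ be the orthonormal Hermite polynomials in the entries of $\sqrt mA$. Their conditional means vanish for odd $|\alpha|$, and are homogeneous polynomials of degree $q$ in $\Psi$ for $|\alpha|=2q$. Let primes denote an independent copy of $(\mathcal D,J,v,z)$. Then
$$\sum_{|\alpha|=2q}(\mathbb E_1H_\alpha)^2=\mathbb E\,[y^q]\det(I-y\Psi\Psi')^{-m/2},\tag{5.2}$$
where $[y^q]$ extracts a power series coefficient. Indeed, for small fixed $\Psi,\Psi'$, Gaussian integration shows that the inner product of the two likelihood ratios is $\det(I-\Psi\Psi')^{-m/2}$. Parseval's identity and homogeneity identify its terms of each degree. The resulting identities are polynomial in $\Psi,\Psi'$, so they hold without smallness. Averaging gives (5.2).

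Put $\chi_1=\langle\hat z,\hat z'\rangle$ and $\chi_2=\langle\hat v,\hat v'\rangle$. The nonzero eigenvalues of $\Psi\Psi'$ are those of
$$\begin{pmatrix}0&-\chi_1\\-\chi_2&\vartheta\chi_1\end{pmatrix}\begin{pmatrix}0&-\chi_1\\-\chi_2&\vartheta'\chi_1\end{pmatrix}.$$
This matrix has trace $2\chi_1\chi_2+\vartheta\vartheta'\chi_1^2$ and determinant $\chi_1^2\chi_2^2$. Its eigenvalues therefore have modulus at most $\varrho:=C(|\chi_1\chi_2|+\chi_1^2)$. For $1\le q\le m$, it follows that (5.2) is at most
$$\binom{m+q-1}q\mathbb E\varrho^q\le\Big(\frac{2em}q\|\varrho\|_{L^q}\Big)^q.\tag{5.3}$$

We bound the overlaps by Hoeffding's comparison [23, Theorem 4]: the expectation of a convex function of a sample sum is no larger without replacement than with replacement. The variable $|J\cap J'|$ has mean $k^2/(n-s)\le1$, so $\mathbb Ee^{|J\cap J'|}\le e^{e-1}$. Since $0\le\chi_1\le12|J\cap J'|/d$, we get
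$$\|\chi_1\|_{L^{2q}}\le Cq/d.$$
Given $v'$, the variable $-(1-\beta)\langle v,v'\rangle$ is the centered sum of a sample of size $d$ from the numbers $x_i^*v_i'$, $i\in R$. These numbers have modulus at most $a^2$ and mean square at most $2a^4d/t$. Bernstein's inequality yields
$$\|\chi_2\|_{L^{2q}}\le\frac{12}{M^2d}\|\langle v,v'\rangle\|_{L^{2q}}\le\frac{Ca^2}{M^2}\Big(\sqrt{\frac qt}+\frac qd\Big).$$
By the Cauchy–Schwarz inequality and (5.1),
$$\frac mq\|\varrho\|_{L^q}\le C\Big(\frac{ma^2\sqrt q}{M^2d\sqrt t}+\frac{mq}{d^2}\Big)\le C\Big(\sqrt{\frac q\Delta}+\frac q\Delta\Big).$$
Note that $\Delta\le s^2/m\le m$. For $1\le q\le c\Delta$ with $c$ small, (5.3) is thus at most $101^{-q}$. Hence $\sum_{1\le|\alpha|\le c\Delta}(\mathbb E_1H_\alpha)^2\le1/100$. Expanding $p$ in the $H_\alpha$ and applying the Cauchy–Schwarz inequality proves (ii). ∎

**Theorem 4** (Degree of certification). *Assume (1.2), $n\ge s^2+s$ and $m\ge C_0s\log^2n$. The least degree $D_\star$ of a polynomial certificate satisfies*
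$$c\Delta\le D_\star\le C(1+\Delta)\log^8n.$$

*Proof.* We begin with the lower bound. No constant is a certificate, because $x^*$ is not optimal for $A=0$. So we may assume that $\Delta\ge C$. By Lemma 5.1, a certificate of degree at most $c\Delta$ would satisfy
$$1-e^{-m/2}\le\mathbb E_1p\le1.1\sqrt{\mathbb Ep^2}<0.8,$$
which is impossible.

For the upper bound, note that each $\xi\in\mathcal F_\rho$ is a polynomial of bounded degree in the entries of $A$ and $A_S^+$. Let $\tilde\xi$ be obtained from $\xi$ by replacing $A_S^+$ with
$$\sum_{i=0}^N(I-A_S^\top A_S)^iA_S^\top,\qquad N=\lceil C\log n\rceil.$$
Then $\tilde\xi$ is a polynomial in $A$ of degree $O(\log n)$. Under (4.1), the sum differs from $A_S^+$ by at most $2^{1-N}$ in norm. Consequently,
$$|\tilde\xi-\xi|\le n^{-5}(1+\|A\|^2)\quad\text{under (4.1)},\tag{5.4}$$
$$|\tilde\xi|\le n^C(2+\|A_S\|)^{C\log n}(1+\|A\|^2)\quad\text{for all }A.\tag{5.5}$$

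Since $\rho\le32s$, we have $q_\rho\log n\le Cm/C_0$. So (F2) and (5.5) give $\|\tilde\xi\|_{L^{4q_\rho}}\le n^C$. By Hölder's inequality, the event that (4.1) fails contributes at most $n^C(2e^{-cm})^{1/(4q_\rho)}$ to $\|\tilde\xi\|_{L^{2q_\rho}}$. This is below $1/100$ for large $C_0$. Together with Lemma 4.1 and (5.4), we obtain $\|\tilde\xi\|_{L^{2q_\rho}}\le1/20$.

Define
$$p(A)=\frac{\|A\|_F^2}{10n}+\operatorname{tr}\big[(2A_S^\top A_S-2I)^{q_1}\big]+\sum_{\rho\le r_\star}\sum_{\xi\in\mathcal F_\rho}(2\tilde\xi)^{q_\rho}.$$
Every term is nonnegative, and the degree is $O(r_\star\log^2n)$. If $p(A)<1$, then (4.1) holds, $\|A\|^2\le10n$, and all $|\tilde\xi|\le1/2$. By (5.4), $A$ is regular. Lemma 4.2 and Theorem 1 then show that $x^*$ is the unique global minimizer.

Finally, (F2) shows that $\|A_S^\top A_S-I\|$ has $L^{2q_1}$ norm at most $1/20$. The triangle inequality gives
$$\|p\|_{L^2}\le\tfrac15+s10^{-q_1}+\sum_{\rho\ge1}n^{6\rho}10^{-q_\rho}<\tfrac1{\sqrt2}.$$
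Hence $p$ is a polynomial certificate. ∎

**Remark 1.** A degree bound does not by itself exclude all efficient algorithms. For example, lattice methods beat such bounds on some noise-free discrete problems [24], which is why we chose $z$ with continuous entries. The next subsection treats all polynomial-time algorithms, in a smaller range of parameters.

### 5.2 Polynomial-time algorithms

Let $\mathcal G(N)$ be the random $3$-uniform hypergraph on $N$ vertices in which each triple is an edge independently with probability $1/2$. Let $\mathcal G(N,\kappa)$ be obtained from it by adding all triples inside a uniformly random set of $\kappa$ vertices. We use the following form of a standard conjecture [25, 26], in the model of computation of Section 1.

**Hypergraph planted clique conjecture.** For each fixed $\delta\in(0,1/2)$, no randomized polynomial-time test between $\mathcal G(N)$ and $\mathcal G(N,\lceil N^{1/2-\delta}\rceil)$ has error probabilities summing to at most $2/5$ for all large $N$.

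**Theorem 5** (Hardness below $s^{3/2}$). *Assume the conjecture, and fix $\epsilon,L>0$. For each large $s$, let $(m,n,M,\lambda,x^*)$ be computable in time polynomial in $s$, and let it satisfy (1.2) and*
$$a_s^2\le L\lambda,\qquad s^2+s\le n\le s^L,\qquad m\le s^{3/2-\epsilon}.$$
*Then no randomized polynomial-time certifying algorithm returns a point with probability at least $2/3$ on these Gaussian instances for all large $s$.*

The condition $a_s^2\le L\lambda$ holds for every signal when $M$ and $\lambda$ are fixed. In the reduction we apply a linear map and then restore the covariance with added noise, an idea taken from Brennan and Bresler [27].

*Proof.* Suppose that such an algorithm exists. Since $m\ge s$, we have $\epsilon\le1/2$. Given a hypergraph on $N$ vertices, put
$$s=\lfloor N/3\rfloor,\qquad\delta=\epsilon/6,\qquad\kappa=\lceil N^{1/2-\delta}\rceil,\qquad k=\lceil s^{1-3\delta}\rceil.$$
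Then $k=o(\kappa^2)$ and $\kappa^2=o(s)$. Fix disjoint vertex sets $V_1,V_2,V_3$ of size $s$. Identify both $V_1$ and $S$ with $\mathbb Z_s$, and identify $V_2\times V_3$ with a subset of $\overline S$.

Draw a standard Gaussian matrix $Y$, with rows indexed by $\mathbb Z_s$ and columns by $\overline S$. For $j=(j_2,j_3)\in V_2\times V_3$, replace $Y_{ij}$ by $|Y_{ij}|$ if $\{i,j_2,j_3\}$ is an edge, and by $-|Y_{ij}|$ otherwise.

Independently, draw $A_S$ with $N(0,1/m)$ entries and a uniform $\kappa$-subset $U\subseteq\mathbb Z_s$. Define
$$\Phi_{ij}=\mathbf 1_U(i-j)-\frac\kappa s\quad(i,j\in\mathbb Z_s),\qquad\omega=12a_s\sqrt{\kappa\log s},\qquad B=\frac{A_S\operatorname{diag}(x_S^*)\Phi}\omega.$$
The matrix $\Phi$ is circulant. Its eigenvalues are $0$ and the sums over $U$ of the nontrivial characters of $\mathbb Z_s$. By Hoeffding's inequality [23], the real or imaginary part of such a sum exceeds $\sqrt{8\kappa\log s}$ in modulus with probability at most $4s^{-4}$. So with probability $1-o(1)$,
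$$\|\Phi\|\le4\sqrt{\kappa\log s},\qquad\|A_S\|\le3,\qquad\|B\|\le1.\tag{5.6}$$
If $\|B\|>1$, replace $B$ by $0$. Compute a square matrix $F$ with $FF^\top=I-BB^\top$, draw an independent standard Gaussian $m\times(n-s)$ matrix $G$, and set
$$A_{\overline S}=(BY+FG)/\sqrt m,\qquad b=Ax^*.$$
Run the algorithm on this instance. Declare that no clique was planted exactly when it returns $x^*$.

**Case 1: no clique is planted.** Then $Y$ is standard Gaussian. Conditionally on $A_S$ and $U$, the columns of $A_{\overline S}$ are independent with law $N(0,I/m)$. So we have exactly a Gaussian instance. By Theorem 3, $x^*$ is its unique global minimizer with probability $1-o(1)$. The test errs with probability at most $1/3+o(1)$.

**Case 2: a clique is planted.** With probability $1-o(1)$, it has at least $\kappa/4$ vertices in each $V_i$. Fix such a clique, and let $T$ be its part in $V_1$. Let $J\subseteq V_2\times V_3$ be a set of $k$ pairs of clique vertices. The columns $Y_j$, $j\in J$, are independent, with mean $\sqrt{2/\pi}\,\mathbf 1_T$ and covariance at most $I$.

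Put $\theta=\omega\sqrt{\pi m/2}/k$. Conditionally on $A_S$ and $U$ satisfying (5.6), each column of $A_J$ has covariance at most $I/m$. Hence
$$\theta A\mathbf 1_J=A_S\operatorname{diag}(x_S^*)\Phi\mathbf 1_T+\zeta,\qquad\mathbb E\|\zeta\|^2\le k\theta^2.\tag{5.7}$$
Our choice of parameters gives
$$\theta^2/a_s^2=O(\kappa m\log s/k^2)=O(s^{-\delta}\log s).$$
Therefore $\theta\le M$ for large $s$, and $\|\zeta\|=o(a_s\kappa)$ in probability.

Let $u_i=|\{j\in T:i-j\in U\}|$, $\mathcal D=\{i:u_i\ge1\}$ and $X=\sum_iu_i(u_i-1)$. Then $\sum_iu_i=\kappa|T|$ and $(\Phi\mathbf 1_T)_i=u_i-\kappa|T|/s$. Averaging over $U$ gives $\mathbb EX\le\kappa^4/s=o(\kappa^2)$. Thus, in probability,
$$|\mathcal D|\ge\kappa|T|-X\ge(\tfrac14-o(1))\kappa^2,\qquad\|\Phi\mathbf 1_T-\mathbf 1_{\mathcal D}\|\le\sqrt X+\frac{\kappa^2}{\sqrt s}=o(\kappa).$$

Let $x$ be $x^*+\theta\mathbf 1_J$ with the entries in $\mathcal D$ set to zero. Then $x\in\Omega$, and (5.7) gives
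$$Ax-b=A_S\operatorname{diag}(x_S^*)(\Phi\mathbf 1_T-\mathbf 1_{\mathcal D})+\zeta.$$
Since $a_s^2\le L\lambda$, with probability $1-o(1)$ we have
$$\phi(x)-\phi(x^*)\le o(a_s^2\kappa^2)+\lambda(k-|\mathcal D|)<0.$$
On this event a certifying algorithm cannot return $x^*$. So the test errs with probability $o(1)$.

The two error probabilities sum to at most $1/3+o(1)$, which contradicts the conjecture. ∎

**Remark 2.** Any exact solver becomes a certifying algorithm when it is stopped after a prescribed time. Theorem 5 therefore covers branch-and-bound methods with arbitrary valid cuts, even if they are started at the optimal point.

## 6 Conclusion

We gave a checkable condition for a $\tau$-stationary point of (1.1) to be globally optimal. On noise-free Gaussian instances satisfying (1.2), it can be verified with high probability in time $n^{O(1+\Delta\log^6n)}$. Under the hypotheses of Theorem 4, the same quantity $\Delta$ determines the least degree of a polynomial certificate, up to logarithmic factors, for every signal and box width. For fixed $M,\lambda$ and $s^2+s\le n\le s^{O(1)}$, the hypergraph planted clique conjecture implies that polynomial-time certification needs $s^{3/2-o(1)}$ measurements, although $O(s\log n)$ suffice to find the minimizer.

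Our lower bounds require $n\ge s^2+s$, and the threshold for smaller $n$ remains open. We also do not have a reduction that matches $m_\star$ for all boxes and penalties, or a corresponding threshold for noisy data and unequal bounds.
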